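# Sorting Data with Unknown Rank-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Minimum Feedback Arc Set on graphs that consist of adversarial edges consistent with a hidden ordering and independent random backward edges. The probabilities of the backward edges may vary from pair to pair and are unknown to the algorithm. We assume only that they do not increase when the endpoints of a pair move apart in the hidden ordering. For every fixed $\delta>0$, we give a polynomial-time algorithm that with high probability finds an ordering of cost at most $(1+\delta)\mu+O_\delta(n\operatorname{polylog} n)$, where $\mu$ is the expected number of random backward edges.

Makarychev, Makarychev and Vijayaraghavan obtained the bound $O(\mu)+n\operatorname{polylog} n$ when all probabilities are equal. Our leading constant is optimal. Without the monotonicity assumption, no constant is achievable under the Unique Games Conjecture.

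**Keywords:** Minimum Feedback Arc Set, semi-random model, stochastic transitivity, approximation scheme

## 1. INTRODUCTION

The Minimum Feedback Arc Set problem (FAS) formalizes the task of sorting with inconsistent pairwise information.

**Definition 1.1** *Given an ordering of the vertices of a directed graph, a pair $(u,v)$ is backward if $v$ precedes $u$. The cost of the ordering is the number of backward edges. FAS asks for an ordering of minimum cost.*

In the worst case, FAS can be approximated within $O(\log n\log\log n)$ [Sey95, ENSS98], and the Unique Games Conjecture rules out every constant factor [GMR08]. A recent preprint announces NP-hardness of every constant factor for the equivalent vertex version [Ope26].

Makarychev, Makarychev and Vijayaraghavan [MMV13] introduced the Random Backward Edge model. There is a planted ordering, the forward edges are arbitrary, and each backward pair becomes an edge with the same probability $\varepsilon$. Their algorithm pays a constant times the number of random edges, plus $n\operatorname{polylog} n$.

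In this model, the first and last items are confused as often as two neighbors. In ranking and scheduling, one expects errors to concentrate on nearby items, at rates that vary along the ordering and that nobody knows.

**Question 1** *Can we compete with the planted ordering when the noise depends on that ordering in an unknown way? If so, must we lose a constant factor?*

### 1.1 The Semi-random Model

**Definition 1.2 (Rank-Dependent Backward Edge Model)** *An instance on a set $V$ of $n$ vertices is generated in three steps.*

1. *The adversary fixes a linear order $\prec$ on $V$ and a rate $p(u,v)\in[0,1]$ for every pair with $v\prec u$. The rates must be **monotone**:*
$$p(u,v)\le p(u',v')\qquad\text{whenever } v\preceq v'\prec u'\preceq u.$$
2. *Nature forms a set $E_R$ by including every backward pair $(u,v)$ independently with probability $p(u,v)$.*
3. *After seeing $E_R$, the adversary outputs any digraph $G$ whose backward edges all belong to $E_R$. We call such a graph admissible.*

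*The expected planted cost is $\mu=\mathbb E|E_R|=\sum_{v\prec u}p(u,v)$.*

Graphs are unweighted and may contain both $(u,v)$ and $(v,u)$. Constant rates give the model of [MMV13]. Other examples are noise confined to a band, noise that decays as a power of the rank distance, and clusters of interchangeable items nested at many scales. Monotonicity is the shape constraint known in ranking as strong stochastic transitivity [SBGW17]. The error probabilities of the Bradley–Terry and Thurstone models satisfy it.

### 1.2 Our Results

**Informal Theorem 1** *For every fixed $\delta>0$, there is a polynomial-time algorithm that, given only a graph from the model of Definition 1.2, finds an ordering of cost at most $(1+\delta)\mu+O_\delta(n\operatorname{polylog}n)$ w.h.p.*

The formal statement is Theorem 2.1. As in [MMV13], the benchmark counts the random edges before the adversary deletes any, so it may exceed the optimum. If the noise has no preferred direction, we obtain a guarantee relative to the optimum.

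**Informal Theorem 2** *Take any acyclic graph consistent with $\prec$. Add random edges in both directions with the same unknown monotone rates, and delete none. Then the algorithm finds an ordering of cost at most $(1+\delta)\,\mathrm{OPT}+O_\delta(n\operatorname{polylog}n)$ w.h.p.*

This is Corollary 2.4. Its proof also shows that the coefficient of $\mu$ in the first theorem cannot be less than $1$.

Some restriction on the rates is necessary. Take any digraph on $N$ vertices and replace each vertex by $N^2$ copies. Order the copies according to an optimal solution, and let $p$ be the indicator of the backward edges. Then $n=N^3$ and $\mu=N^4\,\mathrm{OPT}$. Given any ordering of the new graph, keeping one random copy of each vertex divides its cost by $N^4$ in expectation. A bound $C\mu+n\operatorname{polylog}n$ for arbitrary rates would therefore give a worst-case $(C+o(1))$-approximation.

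We have not optimized the lower-order terms. Our additive term has a larger power of $\log n$ than that of [MMV13], and our constants are doubly exponential in $\operatorname{poly}(1/\delta)$.

### 1.3 Related Work

The closest result is [MMV13, Theorem 3.5]. Applied to our model, it gives cost $O(n^2\max p)+n\operatorname{polylog}n$, which can exceed $\mu$ by a polynomial factor. We know of no earlier constant-factor guarantee for general monotone rates, and of no earlier factor $1+\delta$ even for constant rates.

For constant rates, we note that a factor close to $2$ is easy. Repeatedly output a vertex of minimum in-degree in the remaining graph. The $\prec$-first remaining vertex has only random incoming edges, so each step costs at most $(1+\delta)\varepsilon n+O_\delta(\log n)$. This argument charges every vertex the largest noise degree, so it does not give a constant factor for nonuniform rates.

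For undirected balanced cuts, constant-factor guarantees are known under uniform noise [MMV12, CdM24] and under permutation-invariant noise [MMV14]. Work on noisy sorting [BM08, SBGW17, MWR18] assumes that all pairs, or randomly sampled pairs, are compared, and that the comparisons favor the truth. Our adversary can make the planted ordering impossible to identify. Approximation schemes are known for tournaments [KMS07] and, with additive error $\delta n^2$, for general graphs [FK99].

### 1.4 Techniques

**Denoising.** We replace $G$ by a weighted graph with almost the same directed cuts, whose backward weights are essentially bounded entry by entry by the unknown rates. The procedure is a form of multicalibration [HKRR18], in the tradition of weak regularity [FK99, TTV09]. As in [MMV12, MMV13], a union bound over a small family of objects handles the adaptive adversary.

**Scheduling.** Large weights behave like precedence constraints, and the remaining weights form a dense instance. We guess a coarse table of rates and compute a fractional assignment of vertices to slots in which backward weights rarely exceed the table. Quantiles of this assignment give each vertex a release time and a deadline, in the spirit of $\alpha$-point rounding [HSSW97]. The key observation is that, by monotonicity, *every* schedule that respects these windows and nearly respects the slot capacities is cheap on the dense instance. The classical earliest-deadline rule can then take care of the precedence constraints.

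**Scales.** Splitting a set into parts of size $b$ loses a large factor only on noise of length comparable to $b$. The factor does not depend on the number of parts, so shifting [Bak94] makes the total loss negligible.

## 2. RANK-DEPENDENT BACKWARD EDGE MODEL

Logarithms are natural, and $x_+=\max(x,0)$. Operations on matrices are entrywise unless stated otherwise. Let $A$ be the adjacency matrix of $G$. For a matrix $Z$ and a set of pairs $Q$, write $Z(Q)=\sum_{(u,v)\in Q}Z_{uv}$. An *ordered partition* of $U\subseteq V$ is a map $\sigma:U\to\{1,\dots,r\}$, and
$$\operatorname{cost}_Z(\sigma)=\sum_{\sigma(u)>\sigma(v)}Z_{uv}.$$
Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. Real computations are carried out to polynomial precision, and we omit the negligible errors.

**Theorem 2.1** *For every $\delta\in(0,1)$, there is a randomized algorithm with running time $O_\delta(n^{O(1)})$ that satisfies the following. Fix an order $\prec$ and monotone rates $p$. With probability $1-o(1)$ over $E_R$, for every admissible $G$, the algorithm given only $G$ returns an ordering of cost at most*
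$$(1+\delta)\mu+O_\delta(n\log^{24}n)$$
*with probability $1-o(1)$ over its own random choices.*

For $U\subseteq V$, the *length* of a pair in $U$ is the difference between the ranks of its endpoints in $(U,\prec)$. Let $M_U(\ell)$ be the sum of the rates of the backward pairs of length $\ell$ in $U$. Define
$$\mu_b(U)=\sum_{\ell>b}M_U(\ell),\qquad \Psi_b(U)=\sum_{\ell\le b}(\ell/b)^{1/4}M_U(\ell).$$

Our recursion creates sets that need not be intervals of $\prec$. The next lemma shows that this does no harm.

**Lemma 2.2** *For every partition $\mathcal P$ of $V$ and every $\ell$, we have $\sum_{U\in\mathcal P}M_U(\ell)\le M_V(\ell)$.*

PROOF. Each vertex $v$ is the earlier endpoint of at most one pair $(u,v)$ counted on the left. In that case the $\ell$-th successor $u'$ of $v$ in $V$ exists and satisfies $u'\preceq u$. Hence $p(u,v)\le p(u',v)$. Sum over $v$. □

**Theorem 2.3** *Fix $\delta\in(0,1/8]$ and an integer $m\ge2$, and let $n$ be sufficiently large in terms of $\delta$ and $m$. There is a randomized algorithm with running time $O_{\delta,m}(n^{O(1)})$ for which the following holds with probability $1-o(1)$ over $E_R$.*

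*Given any admissible $G$, any power of two $b$, and any $U\subseteq V$ with $b<|U|\le mb$, the algorithm returns an ordered partition $\sigma$ of $U$ into parts of size at most $b$. With probability at least $1-n^{-3}$,*
$$\operatorname{cost}_A(\sigma)\le(1+O(\delta))\,\mu_b(U)+O(\delta^{-2})\big(\Psi_b(U)+|U|\log^{23}n\big).$$

We prove Theorem 2.3 in Section 3. It is essential that the coefficient of $\Psi_b(U)$ is independent of $m$.

PROOF OF THEOREM 2.1. We may assume that $\delta\le1/8$ and that $n$ is large in terms of $\delta$. Let $g=\lceil\delta^{-3}\rceil$ and $m=2^g$.

**Input:** a digraph $G$. **Output:** an ordering of $V$.

For each shift $i\in\{0,\dots,g-1\}$, run the following steps, and return the cheapest result.

1. Start with the single part $V$. Let $j_0\ge0$ be minimal with $2^im^{j_0+1}\ge n$.
2. For $j=j_0,\dots,0$, set $b=2^im^j$. Replace each part larger than $b$ by its ordered partition from Theorem 2.3.
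3. Order the vertices within each final part arbitrarily.

**Analysis.** There are at most $gn$ calls to Theorem 2.3, so w.h.p. all succeed. When scale $b$ is processed, all parts have size at most $mb$. By Lemma 2.2, the cost incurred at this scale is at most
$$(1+O(\delta))\sum_{b<\ell\le mb}M_V(\ell)+O(\delta^{-2})\big(\Psi_b(V)+n\log^{23}n\big).$$
For a fixed shift, the ranges $(b,mb]$ are disjoint, so the first terms sum to at most $(1+O(\delta))\mu$. Summing over all powers of two,
$$\sum_b\Psi_b(V)=\sum_\ell M_V(\ell)\sum_{b\ge\ell}(\ell/b)^{1/4}\le7\mu.$$
Each power of two belongs to one shift. Thus for some shift, the terms $\Psi_b(V)$ sum to at most $7\delta^3\mu$. There are $O(\log n)$ scales, and Step 3 costs at most $mn$. The total is $(1+O(\delta))\mu+O_\delta(n\log^{24}n)$. Rescale $\delta$. □

**Corollary 2.4** *Let $G_0$ have no backward edges with respect to $\prec$, and let $p$ be monotone. For all $v\prec u$, add each of $(u,v)$ and $(v,u)$ to $G_0$ independently with probability $p(u,v)$. For every fixed $\delta>0$, we can find in polynomial time an ordering of the resulting graph of cost at most $(1+\delta)\mathrm{OPT}+O_\delta(n\log^{24}n)$ w.h.p.*

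PROOF. For any fixed ordering, the number of sampled edges that are backward is a sum of independent Bernoulli variables with total mean $\mu$. By the Chernoff bound, it is less than $\mu-2\sqrt{\mu n\log n}$ with probability at most $n^{-2n}$. A union bound over orderings gives
$$\mathrm{OPT}\ge(1-\delta)\mu-\delta^{-1}n\log n$$
w.h.p. The graph is admissible, so we apply Theorem 2.1 and rescale $\delta$. □

## 3. PROOF OF THEOREM 2.3

### 3.1 Proof Overview

We first replace $G[U]$ by a denoised matrix $H$ (Section 3.2), which we split into a bounded part $W$ and an excess $D$. Repeated directed balanced cuts (Section 3.3) give an ordered partition into small pieces that is very cheap for $D$. We then schedule the vertices into $O(m)$ slots (Section 3.4), using these pieces to break ties. Section 3.5 combines the three tools.

### 3.2 Denoising

A *rectangle* is a set $S\times T$. It is *backward* if every vertex of $T$ precedes every vertex of $S$ in $\prec$. We use the theorem of Alon and Naor [AN06]: given a real matrix $Z$, one can find in deterministic polynomial time a rectangle $Q$ with $|Z(Q)|\ge c_0\max_{Q'}|Z(Q')|$, where the maximum is over rectangles and $c_0\in(0,1]$ is an absolute constant.

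Let $\gamma=\log^{-6}n$.

**Lemma 3.1** *There is a polynomial-time algorithm that, given $G$, a set $U$ of size $k$ and a number $\tau\ge n^{-2}$, outputs a nonnegative matrix $H$ on $U\times U$. With probability $1-o(1)$ over $E_R$, the following hold simultaneously for all admissible $G$, all $U$ and all $\tau$, with $\eta=\gamma\tau k^2+O(k\log^{21}n)$.*

*(a) For every rectangle $Q\subseteq U\times U$, we have $|H(Q)-A(Q)|\le\eta$.*

*(b) For every backward rectangle $Q\subseteq U\times U$ and every $\theta\in[0,\tau]$,*
$$(H-\theta)_+(Q)\le\big((1+\gamma)p-\theta\big)_+(Q)+\eta.$$

PROOF. Let $w(y)=\min(1,e^{-y})$, $\Lambda=2+2\log n$ and $\beta=c_0\gamma/(2\Lambda)$. The algorithm maintains an integer matrix $z$, initially zero, and sets
$$y=2\log n+\beta z,\qquad H=\tau\,w(-y)+A\cdot(1-w(y)).$$
A *level set* is a set $L=\{(u,v):z_{uv}\ge i\}$ for an integer $i$. In particular, $U\times U$ is a level set.

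In each round, run the Alon–Naor algorithm on $(A-H)\mathbf 1_L$ for every level set $L$. If it finds $Q$ and $L$ with
$$|(A-H)(Q\cap L)|\ge c_0\gamma\tau k^2,$$
add the sign of $(A-H)(Q\cap L)$ to all entries of $z$ in $Q\cap L$, and start a new round. Otherwise return $H$. On termination,
$$|(A-H)(Q\cap L)|\le\gamma\tau k^2\quad\text{for all rectangles $Q$ and level sets $L$.}\tag{1}$$
This gives (a).

**Number of rounds.** Let $f(y)=e^{-y}$ for $y\ge0$ and $f(y)=1-y$ for $y<0$. Then $-f'=w\le f$, and $f''\le w$ almost everywhere. Also $w(y+\xi)\le 2w(y)$ for $|\xi|\le1/2$. For such $\xi$, Taylor's formula gives
$$f(y+\xi)\le f(y)-\xi w(y)+\xi^2f(y).$$
Consider the nonnegative potential
$$\Phi=\sum_{u,v\in U}\big(A_{uv}f(y_{uv})+\tau f(-y_{uv})\big).$$
Initially $\Phi\le\Lambda\tau k^2$. Since $A-H=A\,w(y)-\tau\,w(-y)$, each update changes $\Phi$ by at most
$$-\beta c_0\gamma\tau k^2+\beta^2\Phi\le-\beta^2\Lambda\tau k^2,$$
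where we use inductively that $\Phi$ has not increased. So there are at most $R=\lceil\beta^{-2}\rceil=O(\log^{14}n)$ updates.

**Union bound.** An update is described by a rectangle, an integer in $[-R,R]$ and a sign. The sequence of updates determines $z$, without reference to $G$ or $\tau$. Hence, for each $k$, all sets $Q\cap L$ that can occur belong to a fixed family of size
$$n^k\big(O(4^kR)\big)^{R+1}=\exp\big(O(k\log^{15}n)\big).$$
For a fixed set $F$ of backward pairs, the Chernoff bound gives
$$\Pr\big(|E_R\cap F|\ge(1+\gamma)p(F)+x\big)\le(1+\gamma)^{-x}\le e^{-\gamma x/2}.$$
Take $x=Ck\log^{21}n$ for a large constant $C$, and sum over the family and over $k$. With probability $1-o(1)$, whenever $G$ is admissible and $Q$ is backward,
$$A(Q\cap L)\le(1+\gamma)\,p(Q\cap L)+Ck\log^{21}n.\tag{2}$$

Finally, fix $\theta\le\tau$. The set $L=\{\tau w(-y)\ge\theta\}$ is a level set, and $H\ge\theta$ on $L$. Outside $L$ we have $y<0$, so $H=\tau w(-y)<\theta$. Therefore
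$$(H-\theta)_+(Q)=H(Q\cap L)-\theta|Q\cap L|.$$
Applying (1) and (2) to the right-hand side gives (b). □

### 3.3 Directed Balanced Cuts

Let $U'$ have $N\ge3$ vertices. We call $d:U'\times U'\to[0,1]$ *feasible* if
$$d(u,u)=0,\qquad d(u,w)\le d(u,v)+d(v,w),\qquad\sum_{u,v}d(u,v)\ge N^2/5.$$
These constraints are linear. If $(S,T)$ is a cut with $|S|,|T|\ge N/3$, then $\mathbf 1_{S\times T}$ is feasible.

We round $d$ by growing balls in random order. The method comes from [CKR05, FRT04]; see [Li25] for its use in digraphs. We need a version that trades multiplicative loss for additive loss.

**Lemma 3.2** *Given a feasible $d$, we can sample in polynomial time a cut $(S,T)$ with $|S|,|T|\ge N/40$ such that, for every nonnegative matrix $Z$ and every $\lambda\ge1$,*
$$\mathbb E\,Z(S\times T)\le40\lambda\sum_{u,v}Z_{uv}\,d(u,v)+N\lfloor Ne^{-\lambda}\rfloor\max_{u,v}Z_{uv}.$$

PROOF. Let $\bar d(c)=\frac1N\sum_vd(c,v)$, and choose $\rho$ uniformly in $[1/20,1/10]$. Say that $c$ *captures* $v$ if $\bar d(c)-d(c,v)\ge\rho$. Process the centers $c\in U'$ in random order, adding the vertices they capture to $S$. Stop as soon as $|S|\ge N/40$, and let $T=U'\setminus S$.

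The average of $\bar d$ is at least $1/5$, so at least $N/10$ vertices capture themselves. Hence the process stops. A center with $\bar d(c)<\rho$ captures nothing. Any other center misses at least $\rho N$ vertices, since it captures only vertices within distance $\bar d(c)-\rho$, and $d\le1$. Thus $|S|\le N/40+19N/20=39N/40$.

Suppose $u\in S$ and $v\in T$. Some $c$ captures $u$, so $\bar d(u)\ge\bar d(c)-d(c,u)\ge\rho$. Let $N_v(\rho)$ be the number of centers that capture $v$ at threshold $\rho$. One of three cases occurs.

1. *$u$ does not capture $v$.* Then $\bar d(u)-d(u,v)<\rho\le\bar d(u)$. This has probability at most $20d(u,v)$.
2. *$u$ captures $v$, and $N_v(\rho)\le Ne^{-\lambda}$.* For each $\rho$, there are at most $N\lfloor Ne^{-\lambda}\rfloor$ such pairs.
3. *$N_v(\rho)>Ne^{-\lambda}$.* The first center that captures $u$ or $v$ must miss $v$. At most $N_v(\rho-d(u,v))$ centers capture $u$ or $v$. Given $\rho$, the probability is therefore at most
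$$1-\frac{N_v(\rho)}{N_v(\rho-d(u,v))}\le\varphi(\rho-d(u,v))-\varphi(\rho),$$
where $\varphi(\rho)=\log\max(N_v(\rho),Ne^{-\lambda})$. The function $\varphi$ is nonincreasing on $\mathbb R$, with total variation $\lambda$. Averaging over $\rho$ gives probability at most $20\lambda\,d(u,v)$.

Adding the three contributions proves the lemma. □

### 3.4 Rounding by Scheduling

A *fractional assignment* of $U$ to $r$ slots of capacity $h$ is a vector $x\ge0$ with $\sum_sx_{vs}=1$ for each $v$ and $\sum_vx_{vs}\le h$ for each $s$. Write $F_v(s)=\sum_{t\le s}x_{vt}$. A *monotone table* is a nonnegative array $(q_{st})_{r\ge s>t\ge1}$ that is nonincreasing in $s$ and nondecreasing in $t$. For nonnegative matrices $W$ and $D$, define $\Gamma=\Gamma_1+\Gamma_2$ by
$$\Gamma_1(x)=\sum_{u,v}\sum_{s>t}x_{us}x_{vt}\,(W_{uv}-q_{st})_+,$$
$$\Gamma_2(x)=\sum_{u,v}D_{uv}\sum_s\big(F_v(s)-F_u(s)\big)_+.$$

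**Lemma 3.3** *Let $\delta\in(0,1/8]$. Suppose we are given $W$, $D$, a monotone table $q$, a fractional assignment $x$, and an ordered partition $\kappa$ of $U$ into parts of size at most $\delta h$. Then we can find in polynomial time $\sigma:U\to\{1,\dots,r\}$ with parts of size at most $(1+9\delta)h$ such that*
$$\operatorname{cost}_{W+D}(\sigma)\le(1+9\delta)^2h^2\sum_{s>t}q_{st}+\delta^{-2}\,\Gamma(x)+\operatorname{cost}_D(\kappa).$$

PROOF. Let $h'=(1+8\delta)h$. We run the following procedure.

1. Choose $\zeta$ uniformly in $[\delta,2\delta]$. Give each vertex a release time $a_v=\min\{s:F_v(s)\ge\zeta\}$ and a deadline $e_v=\min\{s:F_v(s)\ge1-\zeta\}$.
2. Group vertices with the same triple $(e_v,a_v,\kappa(v))$ into a *job*. Sort the jobs lexicographically by their triples.
3. For $s=1,\dots,r$, repeatedly put into slot $s$ the first unassigned job with release time at most $s$. Stop when the slot holds at least $h'$ vertices or no such job remains.

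Each job has size at most $\delta h$, so each slot receives at most $(1+9\delta)h$ vertices.

**Deadlines are met.** Vertex $v$ has fractional mass at least $1-4\delta$ in its window $[a_v,e_v]$. Hence, for all $s\le e$,
$$\big|\{v:[a_v,e_v]\subseteq[s,e]\}\big|\le\frac{h(e-s+1)}{1-4\delta}\le h'(e-s+1).\tag{3}$$
Suppose that a job with window $[a,e]$ is unassigned after slot $e$. Let $s$ be minimal such that each of the slots $s,\dots,e$ holds at least $h'$ vertices, all with deadlines at most $e$. The slots $a,\dots,e$ have this property, so $s\le a$.

If $s>1$, then slot $s-1$ either holds fewer than $h'$ vertices or took a job with deadline after $e$. In both cases, no released job with deadline at most $e$ remained after that slot. Thus all jobs in slots $s,\dots,e$, as well as the unassigned job, have windows inside $[s,e]$. The same is clear if $s=1$. This contradicts (3).

**Cost in $W$.** Suppose $\sigma(u)>\sigma(v)$. For all $s\ge e_u$ and $t\le a_v$, we have $s\ge\sigma(u)>\sigma(v)\ge t$, and so $q_{st}\le q_{\sigma(u)\sigma(v)}$. Vertex $u$ has mass at least $\delta$ on slots $s\ge e_u$, and $v$ has mass at least $\delta$ on slots $t\le a_v$. Therefore
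$$W_{uv}\le q_{\sigma(u)\sigma(v)}+\delta^{-2}\sum_{s>t}x_{us}x_{vt}(W_{uv}-q_{st})_+.$$
Summing over these pairs,
$$\operatorname{cost}_W(\sigma)\le(1+9\delta)^2h^2\sum_{s>t}q_{st}+\delta^{-2}\Gamma_1(x).$$

**Cost in $D$.** Suppose $a_u\le a_v$, $e_u\le e_v$ and $\kappa(u)\le\kappa(v)$. Then the job of $u$ is released no later, and listed no later, than the job of $v$. Hence $\sigma(u)\le\sigma(v)$.

If $a_u>a_v$, then $F_u(s)<\zeta\le F_v(s)$ for some $s$. This has probability at most $\delta^{-1}\sum_s(F_v(s)-F_u(s))_+$. The same bound holds for the event $e_u>e_v$. Thus
$$\mathbb E\operatorname{cost}_D(\sigma)\le\operatorname{cost}_D(\kappa)+2\delta^{-1}\Gamma_2(x).$$
The windows change at only $O(r|U|)$ values of $\zeta$, so we can try all outcomes and keep the best. □

### 3.5 The Partitioning Algorithm

We now prove Theorem 2.3, assuming the event of Lemma 3.1. Let $k=|U|$. If $k\le\log^{23}n$, the partition into singletons costs at most $k^2$, which suffices. Otherwise $b\ge k/m$ is large. Set $h=b/4$ and $r=4m+1$.

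The algorithm tries all powers of two $X$ between $1$ and $2(n^2+n\log^{23}n)$. We analyze a value with
$$X/2\le\Psi_b(U)+k\log^{23}n\le X.$$
Let $K\ge300$ be a sufficiently large constant depending on $\delta$ and $m$. Put $K_j=2^jK$ and $\tau_j=K_jX/b^2$. Let $J$ be the first index with $K_J\ge\log^4n$.

**Input:** $G$, $U$ and $b$. **Output:** an ordered partition of $U$.

For each $X$:

1. Compute $H$ by Lemma 3.1 with $\tau=\tau_J$. Let $W=\min(H,\tau_0)$ and $D=(H-\tau_0)_+$.
2. Find an ordered partition $\kappa$ into parts of size at most $\delta h$, as in Part II below.
3. For each monotone table $q$ whose entries are multiples of $X/k^2$ in $[0,\tau_0]$, approximately minimize $\Gamma$, as in Part IV. Round the result by Lemma 3.3.

Return the partition with the smallest $\operatorname{cost}_A$.

**Analysis.** Since $\tau_0k^2/X\le Km^2$, there are $O_{\delta,m}(1)$ tables. Every candidate has parts of size at most $(1+9\delta)h\le b$. As $K_J\le2\log^4n$, the error in Lemma 3.1 is
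$$\eta=O(m^2X/\log^2n).$$
Below, $o(\cdot)$ refers to $n\to\infty$ with $\delta$, $m$ and $K$ fixed. The length of a pair in $U$ is denoted by $\ell(u,v)$.

**I. Pairs with high rates are short.** Call a backward pair in $U$ *$j$-dense* if its rate exceeds $\tau_j/2$. Consider such a pair, and let $L$ be the minimum of its length and $b$. By monotonicity, there are $L+1$ consecutive vertices of $U$ all of whose backward pairs are $j$-dense. Using $(\ell/L)^{1/4}\ge\ell/L$ for $\ell\le L$, we get
$$X\ge\Psi_b(U)\ge\frac{\tau_j}2\Big(\frac Lb\Big)^{1/4}\sum_{\ell=1}^L(L+1-\ell)\frac\ell L\ge\frac{K_jX}{12}\Big(\frac Lb\Big)^{9/4}.$$
Thus every $j$-dense pair has length at most $(12/K_j)^{4/9}b<b/4$. It follows that
$$\sum_{(u,v)\ j\text{-dense}}p(u,v)\frac{\ell(u,v)}b\le\Big(\frac{12}{K_j}\Big)^{1/3}\Psi_b(U)\le3K_j^{-1/3}X.\tag{4}$$
Also, for every backward rectangle $Q$ and every $j\le J$, Lemma 3.1(b) gives
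$$(H-\tau_j)_+(Q)\le2\sum_{(u,v)\in Q\ j\text{-dense}}p(u,v)+\eta.\tag{5}$$

**II. Finding $\kappa$ with $\operatorname{cost}_D(\kappa)\le X$.** Write $D=D_0+\dots+D_J$, where
$$D_j=\min\big((H-\tau_j)_+,\tau_j\big)\ \text{ for } j<J,\qquad D_J=(H-\tau_J)_+.$$
Let $\lambda_j=2\log K_j$ for $j<J$, and $\lambda_J=2\log n$.

Start with the single part $U$. While some part $U'$ has $N>\delta h$ vertices, find a feasible $d$ on $U'$ that minimizes
$$\sum_j\lambda_j\sum_{u,v\in U'}D_j(u,v)\,d(u,v).$$
Sample $\lceil10\log n\rceil$ cuts by Lemma 3.2 and keep the one with the smallest $D(S\times T)$. Replace $U'$ by $T$ followed by $S$. All final parts have size at least $\delta h/40$, so we make at most $160m/\delta$ cuts.

To bound the LP value, cut $(U',\prec)$ at a uniformly random position that leaves at least $N/3$ vertices on each side. There are at least $N/6$ such positions. A pair $(u,v)$ is separated with probability at most $6\ell(u,v)/N\le24\ell(u,v)/(\delta b)$. By (4) and (5), the LP value is at most
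$$\sum_{j=0}^J\lambda_j\big(144\,\delta^{-1}K_j^{-1/3}X+\eta\big)=O(\delta^{-1}K^{-1/4})X+o(X).$$
Here we used $\lambda_JK_J^{-1/3}=o(1)$ and $\sum_j\lambda_j=O(\log n)$.

Apply Lemma 3.2 to each $D_j$ with parameter $\lambda_j$. The additive term vanishes for $j=J$. For $j<J$, it is at most $\tau_jk^2/K_j^2\le m^2X/K_j$. So a sampled cut has expected cost at most
$$O\big(\delta^{-1}K^{-1/4}+m^2/K\big)X+o(X).$$
By Markov's inequality and the repetition, with probability at least $1-n^{-3}$ every chosen cut costs at most twice this bound. Taking $K$, and then $n$, sufficiently large gives $\operatorname{cost}_D(\kappa)\le X$.

**III. A good table and assignment exist.** Identify $(U,\prec)$ with $\{1,\dots,k\}$. Extend $p$ by zero to pairs of integers with an endpoint outside this range. The extension is still monotone.

Choose $\omega$ uniformly in $\{0,\dots,h-1\}$. Let $I_1,\dots,I_r$ be consecutive blocks of $h$ integers, starting at $1-\omega$. They cover $U$ and define an integral assignment $x^*$. For $s>t$, let
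$$\bar p_{st}=p(\max I_s,\min I_t),$$
which is the smallest rate on $I_s\times I_t$. This is a monotone table. The defining pair has length at least $h=b/4$, so $\bar p_{st}\le\tau_0$ by Part I. Round its entries down to multiples of $X/k^2$. The resulting table $q$ is among those tried by the algorithm.

Let $B=h^2\sum_{s>t}\bar p_{st}$ and $P=\sum_{s>t}p(I_s\times I_t)$. We claim that
$$\mu_b(U)\le B\le P,\qquad\mathbb E P\le\mu_b(U)+4X,\qquad\mu_b(U)\le2mX.\tag{6}$$

- A pair of length greater than $b=4h$ lies in $I_{s+1}\times I_{t-1}$ for some $s>t$, and its rate is at most $\bar p_{st}$. Hence $\mu_b(U)\le B$. The inequality $B\le P$ is immediate.
- A pair of length $\ell\le b$ is separated with probability at most $\ell/h\le4(\ell/b)^{1/4}$. This bounds $\mathbb EP$.
- By monotonicity, $M_U(\ell)$ is nonincreasing in $\ell$. Hence $\mu_b(U)\le mb\,M_U(b)$ and $\Psi_b(U)\ge b\,M_U(b)/2$.

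Apply Lemma 3.1(b) to each rectangle $(I_s\cap U)\times(I_t\cap U)$ with $\theta=q_{st}$. On this rectangle,
$$(1+\gamma)p-q_{st}=\gamma p+(p-\bar p_{st})+(\bar p_{st}-q_{st}),$$
and all three terms are nonnegative. Since $W\le H$, we get
$$\Gamma_1(x^*)\le\gamma P+(P-B)+X+r^2\eta.$$
By (6), $\mathbb E\,\Gamma_1(x^*)\le5X+o(X)\le6X$.

Next, $\Gamma_2(x^*)$ is at most $r$ times the total $D$-weight of these rectangles. Using (4), (5) and the separation probability $4\ell/b$,
$$\mathbb E\,\Gamma_2(x^*)\le24rK^{-1/3}X+r^3\eta\le X$$
for large $K$ and $n$. The nonnegative quantities $P-\mu_b(U)$ and $\Gamma(x^*)$ therefore have total expectation at most $11X$. So for some $\omega$,
$$h^2\sum_{s>t}q_{st}\le\mu_b(U)+11X,\qquad\Gamma(x^*)\le11X.\tag{7}$$

**IV. Minimizing $\Gamma$ up to $3X$.** We use the usual enumeration method for dense quadratic programs (cf. [FK99]). Write $\Gamma_1$ as a quadratic form $x^{\mathsf T}Yx$, where $Y$ is a symmetric $kr\times kr$ matrix with entries in $[0,\tau_0]$. With $c_1=Km^2r$,
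$$\|Y\|_F\le\tau_0kr\le c_1X/k.$$
At most $c_1^2$ eigenvalues exceed $X/k$ in absolute value; call them large. Every fractional assignment has $\|x\|_2^2\le k$. So the other eigenvalues contribute at most $X$ in absolute value to $\Gamma_1(x)$.

The projection of $x$ on a unit eigenvector lies in $[-\sqrt k,\sqrt k]$. For each large eigenvalue, divide this range into intervals of length $\sqrt k/(2c_1^3)$. This covers the fractional assignments by $O_{\delta,m}(1)$ polytopes. Within one polytope, the contribution of the large eigenvalues varies by at most
$$c_1^2\cdot\frac{c_1X}k\cdot2\sqrt k\cdot\frac{\sqrt k}{2c_1^3}=X,$$
and so $\Gamma_1$ varies by at most $3X$.

The function $\Gamma_2$ is convex and piecewise linear. We minimize it on each nonempty polytope by linear programming and keep the solution with the smallest $\Gamma$. For the table in (7), this gives $\Gamma(x)\le14X$.

**V. The cost.** Let $\sigma$ be the output of Lemma 3.3 for this table and assignment. The set $\{(u,v):\sigma(u)>\sigma(v)\}$ is a disjoint union of at most $r$ rectangles. By Lemma 3.1(a) and $H=W+D$,
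$$\begin{aligned}\operatorname{cost}_A(\sigma)&\le(1+9\delta)^2\big(\mu_b(U)+11X\big)+14\delta^{-2}X+X+r\eta\\&\le(1+O(\delta))\,\mu_b(U)+O(\delta^{-2})X.\end{aligned}$$
Since $X\le2(\Psi_b(U)+k\log^{23}n)$, this proves Theorem 2.3. □
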